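\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sph}{\mathbb{S}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Mean exit times and the height function]{Concentration of mean exit times via the height function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bessa, Gimeno and Palmer showed that, as $n\to\infty$, the mean exit time from a tube of fixed radius around an equator of $\Sph^n$ tends to infinity, while the mean exit time from a complementary ball tends to zero. We obtain both of their estimates, with the same constants, from the sign of a single Laplacian and without computing either exit time.

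We also give a short proof of their comparison theorem for tubes around a closed embedded minimal hypersurface $\Sigma$ of a closed $n$-manifold with $\Ric\geq n-1$, the radius being smaller than $\pi/2$ and than the normal injectivity radius. The equality case no longer needs L\'evy's inequality: equality at an interior point forces $\Sigma$ to be totally geodesic and, for $n\geq3$, gives the sharp bound $\vol(\Sigma)\leq\vol(\Sph^{n-1})$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_t$ be the Brownian motion generated by the Laplacian $\Delta$ of a connected Riemannian manifold $(M,g)$ of dimension $n\geq2$. Let $\tau_\Omega^x$ be the time at which $X_t$, started at $x$, first leaves a compact domain $\Omega$ with smooth nonempty boundary. The mean exit time $E_\Omega(x)=\mathbb{E}(\tau^x_\Omega)$ is the unique solution of
\begin{equation}\label{poisson}
\Delta E_\Omega=-1\ \text{ in }\Omega,\qquad E_\Omega=0\ \text{ on }\partial\Omega,
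\end{equation}
see \cite{Dy}. For its connections with eigenvalues, isoperimetry and minimal submanifolds we refer to \cite{BMW}, \cite{CGL} and \cite{Ma}.

In high dimension, most of the volume of the unit sphere $\Sph^n$ lies close to any given equator, see \cite{MS}. Bessa, Gimeno and Palmer \cite{BGP} found the counterpart of this fact for exit times. Their results have since been applied to volume concentration around minimal hypersurfaces in \cite{GP2}, and their method has been carried to higher codimension in \cite{GT}. This note gives simpler proofs of the two main theorems of \cite{BGP}.

Fix $0<\delta<\pi/2$. Let $p_N=(0,\dots,0,1)$ be the north pole of $\Sph^n\subset\mathbb{R}^{n+1}$, and let $s$ be the distance to the equator $\Sph^{n-1}=\{x_{n+1}=0\}$. We write $u$ for the mean exit time of the tube $T_\delta(\Sph^{n-1})=\{s\leq\delta\}$, and $v$ for that of the closed ball $B_{\pi/2-\delta}(p_N)$. The first result is \cite[Theorem 1.1]{BGP}.

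\begin{theorem}\label{thmA}
Let $n\geq2$ and $0<\delta<\pi/2$.
\begin{itemize}
\item[i)] The function $u$ depends only on $s$, and
\[
u(r)\geq F_{\delta,n}(r):=\frac{\delta-r}{\sin\delta}\cdot\frac{1-\cos^n r}{n\cos^{n-1}r},\qquad 0\leq r\leq\delta .
\]
For each $r\in(0,\delta)$ we have $F_{\delta,n}(r)\to\infty$ as $n\to\infty$.
\item[ii)] The function $v$ depends only on the distance to $p_N$, and
\[
v\leq G_{\delta,n}:=\frac{1-\sin\delta}{n\sin\delta}.
\]
We have $G_{\delta,n}\to0$ as $n\to\infty$.
\end{itemize}
\end{theorem}

The proofs in \cite{BGP} and \cite{GT} solve Riccati equations for the principal curvatures of the parallels, write the exit times as double integrals, and then estimate those integrals. Here we only observe that, with $E=u$ or $E=v$,
\[
\Delta\big(n\sin\delta\cdot E-x_{n+1}\big)=n\,(x_{n+1}-\sin\delta).
\]
The right side is nonnegative on the ball and nonpositive on the tube. The maximum principle then gives ii), and the divergence theorem gives i). The comparison of $x_{n+1}$ with $\sin\delta$ is also what drives the integral estimates of \cite{BGP}. The use of an eigenfunction as a barrier is classical, and in \cite{GP1} the height function is combined with the divergence theorem to prove concentration of volume.

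The exit moments $E_{k,\Omega}(x)=\mathbb{E}[(\tau^x_\Omega)^k]$ are determined by $E_{0,\Omega}=1$ and
\begin{equation}\label{hierarchy}
\Delta E_{k,\Omega}=-kE_{k-1,\Omega}\ \text{ in }\Omega,\qquad E_{k,\Omega}=0\ \text{ on }\partial\Omega,\qquad k\geq1,
\end{equation}
see \cite{Mc}. Denote them by $u_k$ on the tube and by $v_k$ on the ball. We recover \cite[Corollary 1.1]{BGP}, with a power of $F_{\delta,n}$ in place of the recursively defined lower bound used there.

\begin{cor}\label{corA}
In the setting of Theorem \ref{thmA}, for every $k\geq1$ and $0\leq r\leq\delta$,
\[
u_k(r)\geq F_{\delta,n}(r)^k\qquad\text{and}\qquad v_k\leq k!\,v(p_N)^k\leq k!\,G_{\delta,n}^k .
\]
\end{cor}

The second result concerns a closed embedded hypersurface $\Sigma\subset M$. We now put $s=\dist_M(\cdot,\Sigma)$ and $T_r(\Sigma)=\{s\leq r\}$, and we let $C(\Sigma)$ be the minimal focal distance, recalled in Section \ref{tubes}. The following is \cite[Theorem 1.2]{BGP}, with a stronger conclusion in the equality case.

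\begin{theorem}\label{thmB}
Let $M$ be a closed connected Riemannian $n$-manifold, $n\geq2$, with $\Ric_M\geq n-1$. Let $\Sigma\subset M$ be a closed embedded minimal hypersurface, and let $0<\delta<\min\{\pi/2,C(\Sigma)\}$. The mean exit time $w$ of $T_\delta(\Sigma)$ satisfies
\begin{equation}\label{comparison}
w(x)\geq u(s(x))\geq F_{\delta,n}(s(x))\qquad\text{for all }x\in T_\delta(\Sigma).
\end{equation}
If $w(x_0)=u(s(x_0))$ at an interior point $x_0$ of the tube, then:
\begin{enumerate}
\item For $0<r<\delta$, all principal curvatures of $\partial T_r(\Sigma)$ equal $\tan r$, so its mean curvature is constant. Moreover, $\Sigma$ is totally geodesic.
\item $\vol(\Sigma)\leq\vol(\Sph^{n-1})$ if $n\geq3$, and $\vol(\Sigma)\leq\vol(\Sph^1)/\sin\delta$ if $n=2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The volume bound stated in \cite{BGP} is
\begin{equation}\label{oldbound}
\vol(\Sigma)\leq\frac{\vol(\Sph^{n-1})}{1-2e^{-(n-1)\delta^2/2}} .
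\end{equation}
Two conventions are implicit there. The denominator must be positive, and $x_0$ must be interior, since $w$ and $u\circ s$ always agree on the boundary. Assertion (2) implies \eqref{oldbound}. This is immediate for $n\geq3$, where the equator shows that (2) is sharp. For $n=2$ it follows from $\sin\delta\geq1-\cos\delta\geq1-e^{-\delta^2/2}$.
\end{remark}

For \eqref{comparison} we transplant $u$ to $M$ and apply the maximum principle, as in \cite{BGP} and, earlier, \cite{Ma}. The proof in \cite{BGP} quotes a mean curvature comparison from \cite{Gr}. For the equality case it then integrates a differential equation for the volumes of tubes, and appeals to the Bishop--Gromov theorem and to L\'evy's inequality. Here one identity for the function $\sin s$, proved in Section \ref{tubes}, gives both the comparison and the rigidity. For $n\geq3$ the volume bound is then Bishop's inequality on $\Sigma$ itself.

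The same argument covers the higher moments, compare \cite[Corollary 1.3]{BGP}.

\begin{cor}\label{corB}
Let $M$, $\Sigma$ and $\delta$ be as in Theorem \ref{thmB}. The exit moments $w_k$ of $T_\delta(\Sigma)$ satisfy $w_k\geq u_k\circ s\geq(F_{\delta,n}\circ s)^k$ for every $k\geq1$.
\end{cor}

\section{Tubes around hypersurfaces}\label{tubes}

This section is not needed for Theorem \ref{thmA}. As in \cite{Gr} and \cite[Section 2]{GT}, the minimal focal distance $C(\Sigma)$ is the normal injectivity radius of $\Sigma$. Thus, for $\delta<C(\Sigma)$, the exponential map sends the normal vectors of length at most $\delta$ diffeomorphically onto $T_\delta(\Sigma)$. Locally $s=|\rho|$, where $\rho$ is a smooth signed distance. We do not assume that $\Sigma$ is two-sided.

The role of the height function is played by $h=\sin s$, which satisfies
\begin{equation}\label{eikonal}
|\nabla h|^2+h^2=1 .
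\end{equation}
Put
\[
A=\Hess h+hg,\qquad q=\tr A=\Delta h+nh .
\]
These are smooth off $\Sigma$ and extend smoothly to $\Sigma$ from each local side. Values on $\Sigma$ are understood in this sense.

\begin{prop}\label{bochner}
Let $M$, $\Sigma$ and $\delta$ be as in Theorem \ref{thmB}. Then $q\leq0$ on $T_\delta(\Sigma)$. If $q\equiv0$, then $A\equiv0$.
\end{prop}

\begin{proof}
Apply $\frac12\Delta$ to \eqref{eikonal} and use Bochner's formula. Then substitute $\Hess h=A-hg$ and $\Delta h=q-nh$:
\begin{align*}
0&=|\Hess h|^2+\langle\nabla h,\nabla\Delta h\rangle+\Ric_M(\nabla h,\nabla h)+h\Delta h+|\nabla h|^2\\
&=|A|^2+\big(\langle\nabla h,\nabla q\rangle-hq\big)+\big(\Ric_M(\nabla h,\nabla h)-(n-1)|\nabla h|^2\big).
\end{align*}
The first bracket is $\partial_s(q\cos s)$, the derivative along normal geodesics, and the second is nonnegative. Hence
\[
\partial_s(q\cos s)\leq-|A|^2 .
\]
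On $\Sigma$ we have $q=\pm\Delta\rho=0$, because $\Sigma$ is minimal. Both assertions follow.
\end{proof}

The inequality $q\leq0$ is a form of the classical comparison $\Delta s\leq-(n-1)\tan s$, see \cite{HK}, \cite{Ka}. The computation is the one familiar from the Lichnerowicz--Obata theorem, and $A=0$ is Obata's equation \cite{Ob}.

Two classical theorems will be used, in the equality case only.
\begin{itemize}
\item (Frankel \cite{Fr}) In a closed connected manifold of positive Ricci curvature, any two closed minimal hypersurfaces meet. We need this only to know that $\Sigma$ is connected.
\item (Bishop \cite{BC}) A closed connected $m$-manifold with $m\geq2$ and $\Ric\geq m-1$ has volume at most $\vol(\Sph^m)$.
\end{itemize}

\section{Proof of Theorem \ref{thmA}}

Let $z=x_{n+1}$, so that $\Delta z=-nz$ on $\Sph^n$, and let $a=\sin\delta$. The tube is $\{|z|\leq a\}$ and the ball is $\{z\geq a\}$. By uniqueness in \eqref{poisson}, $u$ and $v$ share the symmetries of their domains. They are therefore functions of the latitude, and $u$ is even, so $u'(0)=0$. For $E=u$ or $E=v$, the function $P=naE-z$ satisfies
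\[
\Delta P=n(z-a).
\]

On the ball, $P$ is subharmonic with boundary value $-a$. Thus $nav\leq z-a\leq1-a$, which is ii).

On the tube, $P$ is superharmonic, so the flux of $\nabla P$ out of the band $\{0\leq z\leq\sin r\}$ is nonpositive for $0<r\leq\delta$. The parallel of latitude $r$ has $\cos^{n-1}r$ times the area of the equator. Hence $\cos^{n-1}r\,\big(nau'(r)-\cos r\big)+1\leq0$, that is,
\begin{equation}\label{slope}
-u'(r)\geq\frac{1-\cos^n r}{na\cos^{n-1}r}.
\end{equation}
The right side increases with $r$, and $u(\delta)=0$. Integrating over $[r,\delta]$ gives $u(r)\geq F_{\delta,n}(r)$. For $0<r<\delta$ we have $n\cos^{n-1}r\to0$, so $F_{\delta,n}(r)\to\infty$. This is i). \qed

\begin{remark}
Although $F_{\delta,n}(0)=0$, a particle starting on the equator is covered too: by \eqref{slope}, $u(0)\geq u(\delta/2)\geq F_{\delta,n}(\delta/2)\to\infty$.
\end{remark}

\subsection{Proof of Corollary \ref{corA}}
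By symmetry $u_k$ depends only on $s$, and Jensen's inequality gives $u_k\geq u^k\geq F_{\delta,n}^k$.

Since $v$ is radial and superharmonic, the minimum principle on concentric balls shows that $m=v(p_N)$ is its maximum. Suppose that $v_{k-1}\leq(k-1)!\,m^{k-1}$, which holds for $k=1$. By \eqref{hierarchy}, the function $v_k-k!\,m^{k-1}v$ is subharmonic, and it vanishes on the boundary. So $v_k\leq k!\,m^{k-1}v\leq k!\,m^k$. This standard induction (compare \cite{BMP}) and $m\leq G_{\delta,n}$ finish the proof. \qed

\section{Proof of Theorem \ref{thmB}}

Write the mean exit time of the spherical tube as $U(z)$. The function $U$ is smooth and even on $[-a,a]$, and $U'<0$ on $(0,a]$ by \eqref{slope}. As $|\nabla z|^2=1-z^2$ and $\Delta z=-nz$, equation \eqref{poisson} reads $(1-z^2)U''-nzU'=-1$.

On $T_\delta(\Sigma)$ we have $u\circ s=U(h)$. This function is smooth across $\Sigma$, because $U$ is even and so $U(h)=U(\sin\rho)$ locally. By the chain rule, \eqref{eikonal} and Proposition \ref{bochner},
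\begin{equation}\label{difference}
\Delta\big(U(h)-w\big)=(1-h^2)U''(h)+(q-nh)U'(h)+1=U'(h)\,q\geq0 .
\end{equation}
Since $U(h)-w$ vanishes on the boundary, $U(h)\leq w$. With Theorem \ref{thmA}, this proves \eqref{comparison}.

Suppose that equality holds at an interior point. The tube is connected because $\Sigma$ is, so $U(h)\equiv w$ by the strong maximum principle. Then $q\equiv0$ by \eqref{difference}, and Proposition \ref{bochner} gives
\begin{equation}\label{obata}
\Hess h=-hg .
\end{equation}
The second fundamental form of $\{s=r\}$ with respect to $\nabla s$ is the restriction of $-\Hess h/|\nabla h|=(\tan r)\,g$. Including the limit $r=0$, this proves (1).

Differentiating \eqref{obata} gives $R(X,Y)\nabla h=(Yh)X-(Xh)Y$. Along $\Sigma$ the vector $\nu=\nabla h$ is a unit normal, so $\langle R(e,\nu)\nu,e\rangle=1$ for every unit vector $e$ tangent to $\Sigma$. As $\Sigma$ is totally geodesic, the Gauss equation yields
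\[
\Ric_\Sigma(e,e)=\Ric_M(e,e)-1\geq n-2 .
\]
For $n\geq3$, Bishop's inequality on $\Sigma$ is (2). For $n=2$, the equation $q=0$ says that $\Delta s=-\tan s$. The area element on each side of $\Sigma$ is thus $\cos s\,ds\,d\ell$, where $\ell$ is arc length on $\Sigma$. Bishop's inequality on $M$ now gives
\[
2\sin\delta\cdot\vol(\Sigma)=\vol(T_\delta(\Sigma))\leq\vol(M)\leq4\pi,
\]
which is (2) in this case. \qed

\subsection{Proof of Corollary \ref{corB}}
Write $u_k=U_k(z)$ with $U_k$ smooth and even. Since $u_k$ is superharmonic, the minimum principle on the tubes $T_r(\Sph^{n-1})$ gives $U_k'\leq0$ on $[0,a]$. With \eqref{hierarchy} in place of \eqref{poisson}, the computation \eqref{difference} becomes
\[
\Delta\big(U_k(h)-w_k\big)=U_k'(h)\,q+k\big(w_{k-1}-U_{k-1}(h)\big).
\]
Starting from $w_0=U_0=1$, induction and the maximum principle give $w_k\geq U_k(h)=u_k\circ s$. The other inequality is in Corollary \ref{corA}. \qed

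\end{document}
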